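# Recursive Estimation Maximization for Sampled Convex Programs with Many Conditional-Value-at-Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm, Recursive Estimation Maximization (REM), for feasible convex programs over a compact domain with $n$ variables and $m$ Conditional-Value-at-Risk (CVaR) constraints, each based on $N$ equally likely samples. REM finds an exact optimum by solving subproblems with at most $6n^2$ tail-sum constraints. We assume that these are solved exactly, with lexicographic tie-breaking, and that real arithmetic has unit cost. The expected number of subproblems and all remaining work are bounded by $\mathrm{poly}(n,m)\,N^{O(\log(1+\min\{m,n\}))}$, for arbitrary convex losses and with no dependence on numerical data. The bound is always quasi-polynomial, and it is polynomial if either $m$ or $n$ is fixed. We also obtain quasi-polynomial bounds for mixtures of CVaRs and for nested CVaR of logarithmic depth. By contrast, we show that the Iterative Estimation Maximization algorithm can need $2^{N/6}$ iterations with four variables and one constraint.

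## 1. Introduction

We study the risk-constrained program

$$\max\ h(x)\quad\text{s.t.}\quad \mathrm{CVaR}_{\beta_j}[g_j(\xi,x)]\le b_j,\ \ j=1,\dots,m,\qquad x\in D,$$

where $D\subset\mathbf R^n$ is compact and convex, $h$ is continuous and concave on $D$, and each loss is a finite convex function of $x\in\mathbf R^n$. The risk measure $\mathrm{CVaR}_\beta$ averages the worst $1-\beta$ fraction of outcomes.

With $N$ equally likely samples, CVaR is estimated by a multiple of $T_k$, the sum of the $k=\lceil N(1-\beta)\rceil$ largest losses. We allow a constraint to contain several such sums. Absorbing positive factors into the losses gives

$$\text{(P)}\qquad \max\ h(x)\quad\text{s.t.}\quad \sum_{G\in\mathcal G_j}T_{k_G}\big(g_{ji}(x):i\in G\big)\le b_j,\ \ j=1,\dots,m,\qquad x\in D.$$

Here $N\ge2$, $\mathcal G_j$ partitions $\{1,\dots,N\}$ into groups, and $1\le k_G\le|G|$ is an integer. One group gives a CVaR constraint. Several groups give a mixture of CVaRs, with $N$ counting all loss terms. We assume throughout that P is feasible.

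Constraint $j$ is equivalent to exponentially many *cuts*. A cut selects $k_G$ losses from each group and bounds their sum by $b_j$. An *iteration* maximizes $h$ over $D$ subject to a small set of cuts.

Huang and Subramanian (2008, Propositions 2 and 4) treat one CVaR constraint. Their Iterative Estimation Maximization (IEM) algorithm adds the most violated cut and discards the slack ones. In the convex case they obtain finite termination for strictly concave $h$, without a bound on the number of iterations. Their experiments use up to 200 CVaR constraints. Large $m$ also arises in stochastic dominance models (Fábián et al. (2011)).

We replace finite termination by a quantitative guarantee, for any $m$ and without strict concavity. Let $\nu=\min\{m,n\}$. REM solves P exactly in an expected

$$n\log(2m)\,N^{O(\log(\nu+1))}$$

iterations, each with at most $6n^2$ cuts. The work between iterations is also quasi-polynomial. No Lipschitz constant, Slater condition or encoding length is involved.

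Earlier methods each lack at least one of these properties.

- The cut generation methods of Künzi-Bay and Mayer (2006) and Klein Haneveld and van der Vlerk (2006) terminate because there are finitely many cuts. For a recent relative, Seshadri et al. (2026) prove the bound $\binom Nk$ and ask for a better one.
- The formulation of Rockafellar and Uryasev (2000) has size proportional to $mN$. Refining a scenario partition (Espinoza and Moreno (2014), Song and Luedtke (2015)) takes few iterations, but the subproblems can grow to that size.
- The rates of Vaidya (1996) and Zhou et al. (2018) concern approximate solutions and depend on numerical parameters.
- The algorithm of Clarkson (1995), applied to all cuts, needs only polynomially many small subproblems. However, it maintains a weight for each cut, which takes exponential work.

To our knowledge, REM is the first exact method for several CVaR constraints and general convex losses that combines subproblems of size independent of $N$ with a quasi-polynomial bound on all other work. The gain concerns nonlinear problems. When all data are linear, P is an explicit linear program, for which a strongly polynomial algorithm has been announced (arXiv:2612.15390).

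The main obstacle is that different constraints can be violated on unrelated scales. An average of iterates that repairs one constraint may then do nothing for another. REM uses a linear dependence among $m+1$ violation vectors to find weights that double a progress measure for all constraints at once.

This recursion is modeled on iterated Radon points (Clarkson et al. (1996), Miller and Sheehy (2010)). The progress measure is the dual averaging potential of Nesterov (2009). Our use of small neighborhoods is related to the local oracles of Garber and Hazan (2016) and Gruntkowska et al. (2025). Clarkson's algorithm serves as a subroutine.

Section 2 describes REM and proves its correctness. Section 3 counts iterations, and Section 4 treats nested CVaR. Section 5 gives the exponential example for IEM, and Section 6 closes with open questions.

## 2. Recursive Estimation Maximization

Write $x\succ x'$ if $(h(x),x_1,\dots,x_n)$ is lexicographically larger than $(h(x'),x'_1,\dots,x'_n)$. Every nonempty closed subset of $D$ has a unique *best* point in this order, and subproblems are assumed to return it. This is automatic if $h$ is strictly concave. Concavity of $h$ makes every set $\{x\in D:x\succ x'\}$ convex.

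For constraint $j$, define

$$Q_j=\Big\{q\in[0,1]^N:\ \sum_{i\in G}q_i=k_G\ \text{ for all }G\in\mathcal G_j\Big\}.$$

Its vertices are its 0/1 points. Let $u_j(x)$ be the vector with entries $g_{ji}(x)-b_j/\sum_Gk_G$. The cuts are the inequalities $q^Tu_j(x)\le0$ for vertices $q$ of $Q_j$, and the violation of constraint $j$ is

$$\rho_j(x)=\max\Big\{0,\ \max_{q\in Q_j}q^Tu_j(x)\Big\}.$$

Let $y_j(w)$ be the Euclidean projection of $w\in\mathbf R^N$ onto $Q_j$, which can be computed by sorting. For $y\in Q_j$, let $V_j(y)$ be the set of vertices constructed in Proposition 1 below. Set

$$\delta=\frac1{4N^4},\qquad \eta=\frac{\delta^2}{16},\qquad \kappa=\frac{\delta^3}{32},\qquad L=10+\lceil13\log_2N\rceil,$$

so that $2^L\kappa\ge N/2$.

A call of the procedure receives a level $\ell$ and finite sets $W_1,\dots,W_m\subset\mathbf R^N$. For each $j$ it returns a vector $u_j$ and a number $s_j\ge0$. Its *step* for constraint $j$ is

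$$d_j=2^\ell\eta\,u_j/s_j\ \text{ if }s_j>0,\qquad d_j=0\ \text{ if }s_j=0.$$

The algorithm is the call at level $L$ with every $W_j=\{0\}$.

---

Recursive Estimation Maximization, $\mathrm{REM}(\ell;W_1,\dots,W_m)$:

1. If $\ell=0$, perform one *round*.

   a. Collect the cuts given by the vertices in $V_j(y_j(w))$, for all $j$ and all $w\in W_j$.

   b. Find the best point $x\in D$ that satisfies these cuts.

   c. If $x$ is feasible for P, halt the entire algorithm and output $x$. Otherwise return $u_j=u_j(x)$ and $s_j=\rho_j(x)$.

2. If $\ell\ge1$, combine $m+1$ calls.

   a. For $a=1,\dots,m+1$ in turn, call the procedure at level $\ell-1$ with the sets
   $$W_j\cup\{w+d_j^{a'}:\ w\in W_j,\ a'<a\}.$$
   Denote the output of call $a$ by $u_j^a,s_j^a$ and its steps by $d_j^a$.

   b. Find a nonzero $c\in\mathbf R^{m+1}$ with $\sum_ac_as_j^a=0$ for $j=1,\dots,m$.

   c. Return $u_j=\sum_a|c_a|u_j^a$ and $s_j=\sum_a|c_a|s_j^a$.

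---

Step 1b may involve many cuts. Section 3 carries it out with small subproblems.

By induction on $\ell$, every output has the form

$$u_j=\sum_t\alpha_tu_j(x^t),\qquad s_j=\sum_t\alpha_t\rho_j(x^t). \tag{1}$$

Here the $x^t$ are points found in step 1b, and the $\alpha_t$ are nonnegative, not all zero, and the same for every $j$. In particular,

$$s_j=0\quad\Longrightarrow\quad q^Tu_j\le0\ \text{ for all }q\in Q_j. \tag{2}$$

The first two propositions concern a single constraint, so we omit $j$.

**Proposition 1:** Given $y\in Q$, one can compute in $\mathrm{poly}(N)$ operations a set $V(y)$ of at most $N^3$ vertices of $Q$ whose convex hull contains every $q\in Q$ with $\|q-y\|_\infty\le\delta$.

**Proof:** We first round $y$ to a point $z\in Q$, one group at a time. Let $r_i=\min\{y_i,1-y_i\}$, and let $q$ be any point as in the statement.

If $r_i\le1/(2N)$ throughout the group, round each coordinate to the nearest integer. The group sum is an integer before and after, and it changes by at most $1/2$, so it is unchanged. Moreover $|q_i-z_i|\le1/N$.

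Otherwise choose an index $p$ in the group with $r_p>1/(2N)$. Round the coordinates with $r_i<N\delta$, and adjust coordinate $p$ to preserve the sum. The adjustment is at most $(N-1)N\delta$. Then:

- A rounded coordinate has $|q_i-z_i|\le(N+1)\delta\le1/N$.
- An unchanged coordinate has $\min\{z_i,1-z_i\}\ge N\delta\ge N|q_i-z_i|$.
- Coordinate $p$ has $|q_p-z_p|\le N^2\delta$ and $\min\{z_p,1-z_p\}\ge1/(4N)=N^3\delta$.

In every case $z_i+N(q_i-z_i)\in[0,1]$. Hence $q'=z+N(q-z)$ lies in $Q$.

The vector $q'-z$ sums to zero in each group. Repeatedly cancel a positive entry against a negative entry of the same group. This writes $q'-z$ as a sum of at most $N$ vectors $\tau(e_i-e_l)$, with $i,l$ in one group and

$$0<\tau\le\tau_{il}:=\min\{1-z_i,z_l\}.$$

Since $q=z+(q'-z)/N$, it follows that $q$ is a convex combination of $z$ and the points $z+\tau_{il}(e_i-e_l)$. These are at most $N^2$ points of $Q$, and they do not depend on $q$.

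Finally, we decompose each such point $v$ into vertices by systematic sampling (Madow (1949)). Order the coordinates group by group, and let $S_i=v_1+\dots+v_i$, with $S_0=0$. For $\theta\in[0,1)$, the vector with entries $\lfloor S_i+\theta\rfloor-\lfloor S_{i-1}+\theta\rfloor$ is a 0/1 point of $Q$. It takes at most $N$ values as $\theta$ varies, and its average over $\theta$ is $v$. Let $V(y)$ consist of all the vertices obtained. $\square$

Define the convex potential

$$\Psi(w)=\max_{q\in Q}\big\{q^Tw-\tfrac12\|q\|_2^2\big\}.$$

The maximum is attained at $y(w)$.

**Proposition 2:** Suppose that $q^Tu\le0$ for all $q\in V(y(w))$, and that $\rho=\max_{q\in Q}q^Tu>0$. Then

$$\Psi(w+\eta u/\rho)\le\Psi(w)-\kappa.$$

**Proof:** Let $y=y(w)$. By strong concavity, every $q\in Q$ satisfies

$$q^Tw-\tfrac12\|q\|_2^2\le\Psi(w)-\tfrac12\|q-y\|_2^2.$$

It therefore suffices to prove

$$\eta\,q^Tu/\rho-\tfrac12\|q-y\|_2^2\le-\kappa. \tag{3}$$

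If $\|q-y\|_\infty\ge\delta/2$, the left side is at most $\eta-\delta^2/8=-\eta\le-\kappa$.

Otherwise take $\bar q\in Q$ with $\bar q^Tu=\rho$. The point $(1-\delta/2)q+(\delta/2)\bar q$ is within $\delta$ of $y$ in the maximum norm. Proposition 1 gives $(1-\delta/2)q^Tu+\delta\rho/2\le0$. Hence $q^Tu\le-\delta\rho/2$, and (3) follows because $\eta\delta/2=\kappa$. $\square$

The next proposition shows that each level doubles this decrease, for all constraints simultaneously.

**Proposition 3:** If a call at level $\ell$ returns, then for every $j$ with $s_j>0$ and every $w\in W_j$,

$$\Psi_j(w+d_j)\le\Psi_j(w)-2^\ell\kappa. \tag{4}$$

**Proof:** Level 0 is Proposition 2. Let $\ell\ge1$, fix such a $j$ and $w$, and put

$$\pi_a=|c_a|s_j^a/s_j.$$

Split the indices with $\pi_a>0$ into $I_+$ and $I_-$ according to the sign of $c_a$. By step 2b,

$$\sum_{a\in I_+}\pi_a=\sum_{a\in I_-}\pi_a=\tfrac12.$$

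The definition of the steps now gives

$$d_j=\sum_{a\in I_+\cup I_-}2\pi_ad_j^a+r=\sum_{a\in I_+}\sum_{a'\in I_-}4\pi_a\pi_{a'}\big(d_j^a+d_j^{a'}\big)+r, \tag{5}$$

where $r$ is a nonnegative combination of those $u_j^a$ with $s_j^a=0$. By (2), $q^Tr\le0$ on $Q_j$, so adding $r$ cannot increase $\Psi_j$.

Take two indices $a<a'$ in $I_+\cup I_-$. Call $a$ received $w$, and call $a'$ received $w+d_j^a$. Applying the induction hypothesis to both calls,

$$\Psi_j(w+d_j^a+d_j^{a'})\le\Psi_j(w+d_j^a)-2^{\ell-1}\kappa\le\Psi_j(w)-2^\ell\kappa.$$

This covers every pair in (5). The weights $4\pi_a\pi_{a'}$ sum to one, so (4) follows from convexity of $\Psi_j$. $\square$

**Proposition 4:** REM halts within $(m+1)^L$ rounds and outputs the best feasible point $x^*$ of P.

**Proof:** Each round solves a relaxation of P. Its solution therefore equals $x^*$ if it is feasible, and satisfies $x^t\succ x^*$ otherwise. The recursion has $(m+1)^L$ leaves, so it remains to show that the top call cannot return.

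Suppose it returns. If $s_j>0$, then Proposition 3 with $w=0$, together with $\Psi_j(0)\le0$, gives

$$q^Td_j\le\Psi_j(d_j)+\frac N2\le-2^L\kappa+\frac N2\le0\qquad\text{for all }q\in Q_j.$$

With (2), this shows that $q^Tu_j\le0$ for every $j$ and every $q\in Q_j$.

Let $\bar x=\sum_t\alpha_tx^t/\sum_t\alpha_t$, with the coefficients from (1). Since $q\ge0$, each function $q^Tu_j(\cdot)$ is convex. Thus $\bar x$ satisfies all cuts and is feasible. But every $x^t\succ x^*$, so $\bar x\succ x^*$, a contradiction. $\square$

## 3. Bound on the Number of Iterations

The following result is due to Clarkson (1995). We include its proof in our setting, using the Helly argument of Amenta (1994) and the sampling argument of Gärtner and Welzl (2001).

**Proposition 5:** Suppose that $H$ closed convex sets have a common point in $D$. The best such point can be found by solving, in expectation, at most $6n\ln H+2$ problems of the same kind with at most $6n^2$ of the sets. Each is followed by $H$ membership tests.

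**Proof:** For a subfamily $R$, let $x(R)$ be its best common point in $D$. Apply Helly's theorem to $R$ and the convex set $\{x\in D:x\succ x(R)\}$. It shows that at most $n$ members of $R$ already determine $x(R)$. Call such a subfamily a basis.

Give each set weight one. In a trial, draw $6n^2$ sets independently in proportion to their weights, and compute their best point. Stop if it violates no set. Otherwise, if the violated sets carry at most a fraction $1/(3n)$ of the weight, double their weights.

Among $6n^2+1$ draws, a draw violated by the best point of the others belongs to every basis of the sample. So there are at most $n$ such draws. By symmetry, the expected violated fraction in a trial is below $1/(6n)$. Each trial therefore stops or doubles with probability at least $1/2$.

A trial point that violates some set violates a member of a fixed basis of the whole family. After $t$ doublings we thus have $2^{t/n}\le He^{t/(3n)}$, which implies $t\le3n\ln H$. $\square$

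We can now state the main result. Arithmetic operations, comparisons, random draws and evaluations of a single loss have unit cost.

**Proposition 6:** Let P be feasible and let $\nu=\min\{m,n\}$. An exact optimum of P can be found in an expected number of at most

$$n\log(2m)\,N^{O(\log(\nu+1))}$$

iterations, each of which finds the best point of $D$ under at most $6n^2$ cuts. The expected remaining work is at most $n^3m\log(2m)\,N^{O(\log(\nu+1))}$. The implied constants are absolute.

**Proof:** First let $m\le6n^2$. Each level enlarges $W_j$ by a factor of at most $m+1$, so a round collects at most

$$H=mN^3(m+1)^L$$

cuts. Carry out step 1b by Proposition 5. By Proposition 4, the expected number of iterations is at most

$$(m+1)^L(6n\ln H+2)=n\,N^{O(\log(m+1))}.$$

Sampling and testing cost $O((n^2+N)H)$ per iteration. Building the sets and cuts, and solving the system in step 2b, cost $\mathrm{poly}(H)$ per call. Both bounds follow, since $\log(m+1)=O(\log(\nu+1))$.

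If $m>6n^2$, apply Proposition 5 once more, with the $m$ risk constraints as the convex sets. This produces an expected $O(n\log m)$ problems with at most $6n^2$ risk constraints each, which we solve as above. Testing all risk constraints costs $O(mN\log N)$ each time. Here $\nu=n$, so the extra factor $n$ is absorbed in $N^{O(\log(\nu+1))}$. $\square$

## 4. Nested CVaR-constrained Convex Programs

Call a finite convex function a risk function of depth 0. A risk function of depth $d$ is a nonnegative multiple of $T_k$ applied to risk functions of depth $d-1$. Its *leaves* are the depth-0 functions in this expression, counted with repetition.

This class contains nested CVaR on a $d$-stage sampled scenario tree. It also allows weighted sums and maxima at any stage. The decision remains a single vector $x\in\mathbf R^n$.

**Proposition 7:** Let $d\ge1$. Suppose that each of $m$ constraints bounds a sum of depth-$d$ risk functions with at most $N$ leaves in total, and that the problem is feasible. Then its best point can be found in an expected

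$$\log(2m)\,N^{O(d\log(n+1))}$$

iterations. Each has at most $6n^2$ constraints, all bounding nonnegative combinations of leaf losses. The expected remaining work is at most $m\log(2m)\,N^{O(d\log(n+1))}$.

**Proof:** Regard the depth-$(d-1)$ functions, with their multipliers, as the losses. They are convex, there are at most $N$ per constraint, and they can be evaluated with $\mathrm{poly}(N,d)$ work. After padding with zero losses in singleton groups, the problem has the form P.

Each subproblem in Proposition 6 is then a feasible problem of the present kind, with depth $d-1$ and at most $6n^2$ constraints. Solve these recursively. Every further level multiplies the expected cost by at most $N^{O(\log(n+1))}$. $\square$

If every internal node of the tree has at least two children, then $d\le\log_2N$ and the bound is quasi-polynomial.

## 5. Worst-Case Performance of IEM

IEM starts from the maximizer of $h$ on $D$. In each iteration it adds the cut formed by the $k$ largest current losses, solves again, and removes the slack cuts. The following example shows that no sharper analysis of this rule could give Proposition 6.

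**Proposition 8:** For every $k\ge1$ there is a feasible problem with $n=4$, $m=1$, $N=6k$, $\beta=5/6$ and strictly concave $h$ on which IEM takes at least $3\cdot2^k$ iterations, each of length at least $\sqrt2$.

**Proof:** Put $R=3\cdot2^k$, $C=k+3$ and $v_t=t/R$. Write $x=(y_0,y_1,y_2,v)$, with subscripts of $y$ taken modulo 3, and let

$$D=\{x:\ y\ge0,\ y_0+y_1+y_2=1,\ 0\le v\le C\}.$$

For $0\le t<R$, write $\lfloor t/3\rfloor=\sum_{l=0}^{k-1}2^l\sigma_l(t)$ in binary. For $i\in\{0,1,2\}$, $0\le l<k$ and $\sigma\in\{0,1\}$, define the convex loss $g_{il\sigma}=\max\{A_{il\sigma},B_{il\sigma}\}$, where

$$A_{il\sigma}=y_i+\frac{y_{i+2}}{2R}-v+\frac{i+1+3k2^l\sigma}{R},$$

$$B_{il\sigma}=C-6C(1-y_i)+\max\{2v_tv-v_t^2:\ 0\le t<R,\ \sigma_l(t)=\sigma\}.$$

The constraint is $T_k(g)\le0$.

On $D$ we have $-C\le A_{il\sigma}\le C-1-v$ and $B_{il\sigma}\le3C-6C(1-y_i)$. Hence $g_{il\sigma}=A_{il\sigma}$ whenever $y_i=0$. Also, all losses are negative at $(\frac13,\frac13,\frac13,C)$, so the problem is feasible.

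Let $x^t=(e_{t\bmod3},v_t)$ and $h(x)=-v-\varepsilon\|x-x^0\|_2^2$. Choose $\varepsilon>0$ so that the quadratic term has Lipschitz constant below $1/(4R+1)$ on $D$. IEM starts at $x^0$.

Suppose that IEM is at $x^t$ with $t<R$, holding at most the cut generated at $x^{t-1}$. Let $i=t\bmod3$. The $k$ losses $g_{i,l,\sigma_l(t)}$ equal $C+v_t^2$, and all others are smaller. They form the new cut, and their $A$-parts sum to

$$k\Big(y_i+\frac{y_{i+2}}{2R}-v+v_{t+1}\Big).$$

So the cut is tight at $x^{t+1}$. Every $x\in D$ satisfying it has $v-v_{t+1}\ge(1-y_{i+1})/(2R)$, and therefore

$$\|x-x^{t+1}\|_2\le(4R+1)(v-v_{t+1}).$$

By the choice of $\varepsilon$, the point $x^{t+1}$ is the unique maximizer under the new cut. The previous cut, if present, has value $k(\frac1{2R}-\frac1R)<0$ there. Thus IEM moves to $x^{t+1}$ and removes that cut. The claim follows by induction. $\square$

## 6. Conclusion

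A feasible sampled convex program over a compact domain, with any number of CVaR constraints, reduces exactly to subproblems with $6n^2$ cuts in expected quasi-polynomial work. The reduction is polynomial when the number of variables or of constraints is fixed. IEM can take exponentially many iterations even when both are fixed.

Our exponents are large, and we make no claim about practical speed. We leave open whether the work can be made polynomial in $N$, $m$ and $n$ jointly, and whether randomization can be avoided.
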